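# The Efficiency Ceiling of Nested DRO in Gaussian Regression and the Role of Layer Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Nested distributionally robust optimization (DRO) cleans the data optimistically within a $\phi$-divergence ball and then hedges against a Wasserstein adversary. The framework leaves the divergence free, so one may ask how much a better choice can gain. We answer this for Gaussian linear regression with squared loss, quadratic transport cost, and a divergence and cleaning radius that do not vary with the sample. Over all convex $\phi$ and all radii, the supremum of the asymptotic efficiency at breakdown point $\alpha$ is an explicit function $e^\star(\alpha)$. It is about $13\%$ at $\alpha=1/2$, well below the classical $33\%$ limit for S-estimators. As $\alpha\to0$, the unavoidable loss of efficiency has order $\alpha^2\log^2(1/\alpha)$, whereas KL cleaning loses about $6\alpha$. The ceiling depends on the order of the layers. When transport acts on the responses, exchanging the layers preserves every breakdown point up to $1/2$. The efficiency then tends to $2/\pi$ for KL and $\chi^2$ as the transport radius grows, and to $100\%$ along an explicit family of piecewise linear divergences at any fixed radius.

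## 1. Introduction

A robust learner should resist gross outliers and waste little information when the data are clean. The first property is measured by the breakdown point, and the second by the efficiency relative to maximum likelihood.

Huang, Lei and Shi (2026) introduced nested DRO to reject contamination without losing informative samples. An outer minimization reweights the data within a $\phi$-divergence ball, and an inner maximization perturbs the reweighted data within a transport ball. They derive a dual, the optimal weights for KL and $\chi^2$, and a generalization bound for the optimal value. They also argue informally that cleaning must come first, and propose the study of further divergences. Their analysis does not determine the breakdown point or the efficiency of the estimator.

This leaves two questions. How good can nested DRO become when the divergence is designed freely? And is the proposed order the better one? In the Gaussian linear model we answer the first exactly. For the second, we show that under response transport the opposite order reaches efficiencies that no divergence reaches in the proposed order.

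### 1.1. Contributions

All results concern squared loss, Gaussian noise, fixed dimension, and a fixed divergence and cleaning radius. The design needs four moments and must put no mass on hyperplanes through the origin. We impose no smoothness or strict convexity on $\phi$.

(i) **An exact ceiling.** With quadratic transport on either the features or the responses, nested DRO with breakdown point at least $\alpha\in(0,1/2]$ has efficiency below an explicit $e^\star(\alpha)$. We construct divergences that approach this value (Theorem 3.4).

(ii) **The gain from a better divergence.** As $\alpha\to0$,
$$1-e^\star(\alpha)\sim\frac{16\,\alpha^2\log^2(1/\alpha)}{4\log2-1},$$
compared with $6\alpha$ for KL (Corollary 3.5).

(iii) **A separation of the two orders.** With quadratic transport on the responses, the reversed order combines breakdown point $1/2$ with efficiency arbitrarily close to one (Theorem 4.2). With the same loss, cost, divergence and radii, the nested order stays below $e^\star(1/2)\approx0.13$.

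### 1.2. Related Works

**Optimistic Reweighting.** Minimizing over an ambiguity set is an established way to remove outliers; see Jiang and Xie (2024) and the survey of Blanchet et al. (2024). The total variation ball gives least trimmed squares (Rousseeuw, 1984), whose efficiency at breakdown point $1/2$ is about $7\%$. The KL ball gives the estimator of Osama et al. (2020). Our ceiling covers both. Nietert et al. (2023) and Antil et al. (2026) study other ways to combine outlier handling with pessimistic DRO. We know of no earlier efficiency bound over all $\phi$-divergence balls, or efficiency comparison of the two orders.

**Efficiency and Breakdown.** The closest result is due to Hössjer (1992), who maximized the Gaussian efficiency of S-estimators with monotone loss at a given breakdown point. The maximum is about $33\%$ at $1/2$. Our last variational step, which maximizes efficiency under a linear constraint on the score, follows his approach. We show that every divergence ball imposes a strictly stronger constraint, and that divergences can approach the resulting optimum.

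High breakdown and high efficiency are compatible for other estimators, including MM-estimators (Yohai, 1987) and $\tau$-estimators (Yohai and Zamar, 1988). Bondell and Stefanski (2013) obtain both by divergence-based reweighting with a data-dependent constraint. Roy et al. (2026) derive an efficiency–breakdown frontier for minimum divergence estimators, where the divergence measures model fit and does not define an ambiguity set.

## 2. Preliminaries

### 2.1. The Model and the Two Orders

Let $z=(x,y)\in\mathbb R^d\times\mathbb R$ and $r_\theta=y-x^\top\theta$ for $\theta\in\mathbb R^d$. The loss is $r_\theta^2$.

**Assumption 2.1.** Under the clean law $P_\star$, we have $y=x^\top\theta_\star+\xi$, with $\xi\sim\mathcal N(0,1)$ independent of $x$. Moreover, $\mathbb E\|x\|^4<\infty$ and $P_\star(x^\top u=0)=0$ for every $u\ne0$.

This assumption is in force throughout. Write $\Sigma=\mathbb Exx^\top$, and let $P_n$ be the empirical law of $n$ independent clean samples. We also use $P_n$ for sample averages. We consider the costs
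$$c_X=\|x-x'\|^2+\infty\cdot\mathbf 1\{y\ne y'\},\qquad c_Y=(y-y')^2+\infty\cdot\mathbf 1\{x\ne x'\}.$$
Huang et al. use $c_X$ for regression. In the location model $x\equiv1$, the cost $c_Y$ is the squared Euclidean distance between observations. With $W_c$ the optimal transport cost, the nested and reversed objectives are
$$N(\theta;P)=\inf_{D_\phi(Q\|P)\le\epsilon}\ \sup_{W_c(Q',Q)\le\rho}\mathbb E_{Q'}r_\theta^2,\tag{1}$$
$$U(\theta;P)=\sup_{W_{c_Y}(P',P)\le\rho}\ \inf_{D_\phi(Q\|P')\le\epsilon}\mathbb E_Qr_\theta^2.\tag{2}$$
We study measurable global minimizers of these exact objectives, and not of a mean–variance approximation.

Let $v(\theta;P)=\inf\{\mathbb E_Qr_\theta^2:D_\phi(Q\|P)\le\epsilon\}$. Minkowski's inequality is tight when all residuals are inflated proportionally. Hence, as in Blanchet et al. (2019),
$$\sqrt N=\sqrt v+\sqrt\rho\quad\text{for }c_Y,\qquad \sqrt N=\sqrt v+\sqrt\rho\,\|\theta\|\quad\text{for }c_X.\tag{3}$$

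### 2.2. $\phi$-Divergences and Deletable Mass

Let $\epsilon>0$, and let $\phi:[0,\infty)\to(-\infty,\infty]$ be convex and lower semicontinuous with $\phi(1)=0$. Put $\phi^\infty=\lim_{t\to\infty}\phi(t)/t$. If the part of $Q$ that is absolutely continuous with respect to $P$ has density $w$, then
$$D_\phi(Q\|P)=\mathbb E_P\phi(w)+\phi^\infty(1-\mathbb E_Pw),\qquad\infty\cdot0=0.$$
This is the convention of Huang et al.

Deleting mass $\alpha$ and renormalizing costs
$$k(\alpha)=\alpha\phi(0)+(1-\alpha)\phi\big(1/(1-\alpha)\big).$$
The function $k$ is convex, lower semicontinuous and nondecreasing. Define the *deletable mass*
$$b=b(\phi,\epsilon)=\sup\{\alpha\in[0,1):k(\alpha)\le\epsilon\}.$$
We always assume $b<1$, since otherwise $v(\cdot\,;P_\star)\equiv0$. If $b>0$, then $k(b)\le\epsilon$, and $\phi$ is finite and continuous on $[0,1/(1-b)]$.

### 2.3. Breakdown and Efficiency

An objective $J$ *tolerates* $\alpha\in[0,1)$ if there is $K<\infty$ such that
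$$\inf_{\|\theta\|\le K}J(\theta;P)<\inf_{\|\theta\|>K}J(\theta;P)$$
for every $P=(1-\alpha)P_\star+\alpha H$, where $H$ has finite second moments. Its *breakdown point* is the supremum of the tolerated fractions.

An estimator has *efficiency* $e$ if $\sqrt n(\hat\theta_n-\theta_\star)$ has a normal limit with covariance $\Sigma^{-1}/e$. For an odd score function $\psi$, put
$$e(\psi)=\frac{(\mathbb E\,\xi\psi(\xi))^2}{\mathbb E\,\psi(\xi)^2}.$$
We write $\gamma$ for the standard normal density and $S(r)=P_\star(|\xi|>r)$. For functions on $[0,\infty)$, we set $\langle f,g\rangle=\mathbb E f(|\xi|)g(|\xi|)$.

## 3. The Efficiency Ceiling of Nested DRO

We first express breakdown and efficiency in terms of the cleaning ball. We then derive the constraint that links them and optimize over $\phi$.

### 3.1. Breakdown and Limit Law

**Proposition 3.1** (Breakdown Point). *For every $\rho\ge0$, the breakdown points of $U$ and of $N$ with either cost are at most $b$. If $0<b\le1/2$, then $U$ and $N$ with cost $c_Y$ both have breakdown point exactly $b$.*

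Appendix B contains the proof.

For $b>0$, the cleaning problem at $(\theta_\star,P_\star)$ has a unique optimal weight $w(|\xi|)$, and $w$ is nonincreasing (Appendix A). Define the *nested score* $\psi_N(r)=r\,w(|r|)$.

**Theorem 3.2** (Nested Limit Law). *Fix $(\phi,\epsilon)$ with $0<b<1$. Let $\hat\theta_n$ minimize $N(\cdot\,;P_n)$ with deterministic transport radius $\rho_n\ge0$.*

*(i) For $c_Y$, we have $\sqrt n(\hat\theta_n-\theta_\star)\Rightarrow\mathcal N(0,\Sigma^{-1}/e(\psi_N))$.*

*(ii) For $c_X$ and $\theta_\star\ne0$, if $n\rho_n$ has a finite limit, then the limit law is normal with the same covariance. Its mean is zero when $n\rho_n\to0$. If $n\rho_n\to\infty$, then $\sqrt n\|\hat\theta_n-\theta_\star\|\to\infty$ in probability.*

Appendix C contains the proof. The transport radius therefore cannot lift the breakdown point above $b$ or reduce the limiting covariance. Only the cleaning ball remains to be optimized.

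### 3.2. The Exact Frontier

For $r\ge0$, define
$$h_\alpha(r)=\frac{S(r)-\alpha}{\gamma(r)}-r.$$

**Lemma 3.3** (Score Constraint). *If $0<b<1$, then $\langle\psi_N,h_b\rangle\ge0$.*

**Where the Constraint Comes From.** A divergence adds its charges across samples. The cleaner may therefore keep its weighting pattern on a fraction $1-\tau$ of the data and use plain deletion on the rest. It can assign the deleted part to the largest residuals and the retained part to the smallest, whose loss is negligible. An optimal weight must do at least as well as this competitor. The lemma is that comparison as $\tau\to0$.

The corresponding constraint for S-estimators is $\int_0^\infty\psi\,(S-b)\,dr\ge0$. Lemma 3.3 replaces the zero by the positive quantity $\int_0^\infty r\psi\gamma\,dr$.

**Theorem 3.4** (Efficiency Ceiling). *For $0<\alpha\le1/2$,*
$$\sup_{(\phi,\epsilon):\ \alpha\le b(\phi,\epsilon)<1}e(\psi_N)=e^\star(\alpha)\triangleq\min_{\kappa>0}\ \mathbb E\Big[\big(|\xi|+\kappa h_\alpha(|\xi|)\big)_+^2\Big].\tag{4}$$
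*The supremum is not attained. It is approached by pairs with $b=\alpha$.*

By Proposition 3.1, the supremum covers every nested objective with breakdown point at least $\alpha$. Under $c_Y$, or with $\rho=0$, the approximating pairs have breakdown point exactly $\alpha$.

**Corollary 3.5** (The Two Ends of the Frontier). *We have $e^\star(1/2)<0.18$. As $\alpha\to0$,*
$$1-e^\star(\alpha)\sim\frac{16}{4\log2-1}\,\alpha^2\log^2(1/\alpha),$$
*whereas the KL ball with $b=\alpha$ has $1-e(\psi_N)\sim6\alpha$.*

Appendix D proves these three statements. The constant $0.18$ comes from an elementary estimate. Numerical evaluation of (4) gives $e^\star(1/2)\approx0.13$.

**High-Leverage Samples.** The limiting covariance is a multiple of $\Sigma^{-1}$. Thus valid high-leverage samples keep the relative importance that they have in least squares, as Huang et al. intended. The price is that every direction, including theirs, loses more than a fraction $1-e^\star(\alpha)$ of its information.

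## 4. Reversing the Layers

Fix $\rho>0$. At $(\theta_\star,P_\star)$, the adversary in (2) replaces $|\xi|$ by $T_\star(|\xi|)$, for a nondecreasing map $T_\star(r)\ge r$ that is unique almost everywhere (Lemma A.3). Its displacement defines the *reversed score*
$$\psi_U(r)=\operatorname{sign}(r)\big(T_\star(|r|)-|r|\big).$$

**Theorem 4.1** (Reversed Limit Law). *Fix $\rho>0$ and $(\phi,\epsilon)$ with $0<b<1$. If $\hat\theta_n$ minimizes $U(\cdot\,;P_n)$, then*
$$\sqrt n(\hat\theta_n-\theta_\star)\Rightarrow\mathcal N\big(0,\Sigma^{-1}/e(\psi_U)\big).$$

**Theorem 4.2** (Separation of the Orders). *Let $0<\alpha\le1/2$. In both cases below, the reversed objective $U$ has breakdown point $\alpha$.*

*(i) Suppose that $\phi^\infty=\infty$, as for KL and $\chi^2$, and that $b=\alpha$. For all sufficiently large $\rho$,*
$$\psi_U(r)=\operatorname{sign}(r)(t-|r|)_+,\qquad\text{where }\ \mathbb E(t-|\xi|)_+^2=\rho.$$
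*In particular, $e(\psi_U)\to2/\pi$ as $\rho\to\infty$.*

*(ii) Fix any $\rho>0$. Take $\epsilon=\alpha$ and, for $0<\delta<1$,*
$$\phi_\delta(t)=(1-\alpha)(1-t/\delta)_++\alpha(1-t)_+.$$
*Then $e(\psi_U)\to1$ as $\delta\to0$.*

The proofs are in Appendices C and E.

**Why the Order Matters.** The competitor in Lemma 3.3 gains by putting weight on residuals near zero. An adversary that moves first can lift those residuals, so the competitor is no longer free. An adversary that moves second, with cost $c_Y$, only rescales the residuals that the cleaner has selected.

**Scope of the Separation.** Part (ii) uses the convention of Section 2.2, under which a divergence with finite $\phi^\infty$ may place mass outside the support of its center. Part (i) does not depend on that convention. With noise variance $\sigma^2$, the radius $\rho$ in this section becomes $\rho/\sigma^2$, so the tuning depends on the noise level. Finally, equal breakdown points do not imply equal worst-case bias, and we claim no bias bound that is uniform in $\rho$ or $\delta$.

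## 5. Numerical Illustration

Table 1 evaluates the efficiency formulas. The optimal nested weights are an indicator for total variation, a Gaussian function for KL, and a multiple of $(c^2-r^2)_+$ for $\chi^2$. The entries are rounded numerical values and are not used in any proof.

*Table 1.* Gaussian efficiency (%) at breakdown point $\alpha$, with cost $c_Y$.

| Order and divergence | $\alpha=0.1$ | $\alpha=0.2$ | $\alpha=0.5$ |
|---|---|---|---|
| Nested, total variation | 56 | 35 | 7.1 |
| Nested, KL | 63 | 40 | 8.5 |
| Nested, $\chi^2$ | 64 | 41 | 8.5 |
| **Nested, supremum over all $\phi$** | **77** | **54** | **13** |
| Reversed, KL or $\chi^2$, $\rho\to\infty$ | 64 | 64 | 64 |
| **Reversed, supremum over all $\phi$** | **100** | **100** | **100** |

The synthetic experiment of Huang et al. has $20\%$ contamination. In our model, a nested objective that tolerates arbitrary contamination at that level gives up almost half of the clean information, whatever its divergence.

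## 6. Conclusion

For Gaussian regression with squared loss and quadratic transport, we determined how far nested DRO can be improved through a fixed divergence and cleaning radius. A better divergence helps substantially at small breakdown points, but efficiency stays near or below $13\%$ at breakdown point $1/2$. Under response transport, reversing the layers removes this ceiling. Our results do not cover data-dependent cleaning radii, other transport costs, or the reversed order under feature transport.

## References

Antil, H., Bustos, A. J., Carney, S. P., and Venegas, B. Risk-averse optimization under distributional uncertainty with Rockafellian relaxation. arXiv:2604.00226, 2026.

Blanchet, J., Kang, Y., and Murthy, K. Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.*, 2019.

Blanchet, J., Li, J., Lin, S., and Zhang, X. Distributionally robust optimization and robust statistics. arXiv:2401.14655, 2024.

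Bondell, H. D. and Stefanski, L. A. Efficient robust regression via two-stage generalized empirical likelihood. *JASA*, 2013.

Hössjer, O. On the optimality of S-estimators. *Statist. Probab. Lett.*, 1992.

Huang, J., Lei, J., and Shi, G. Robust learning via nested distributionally robust optimization. *ICML*, 2026.

Jiang, N. and Xie, W. Distributionally favorable optimization: A framework for data-driven decision-making with endogenous outliers. *SIAM J. Optim.*, 2024.

Nietert, S., Goldfeld, Z., and Shafiee, S. Outlier-robust Wasserstein DRO. *NeurIPS*, 2023.

Osama, M., Zachariah, D., and Stoica, P. Robust risk minimization for statistical learning. arXiv:1910.01544, 2020.

Rousseeuw, P. J. Least median of squares regression. *JASA*, 1984.

Roy, S., Basu, S., Ghosh, A., and Basu, A. Universally optimal robustness-efficiency tradeoffs for a general class of minimum divergence estimators. arXiv:2607.04343, 2026.

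van der Vaart, A. W. and Wellner, J. A. *Weak Convergence and Empirical Processes*. Springer, 1996.

Vapnik, V. *Statistical Learning Theory*. Wiley, 1998.

Yohai, V. J. High breakdown-point and high efficiency robust estimates for regression. *Ann. Statist.*, 1987.

Yohai, V. J. and Zamar, R. H. High breakdown-point estimates of regression by means of the minimization of an efficient scale. *JASA*, 1988.

## A. Quantile Formulation

Integrals without limits are over $(0,1)$, and norms of functions on $(0,1)$ are $L^2$ norms. Let $\mathcal A$ be the set of weights $a\ge0$ with $\int a\le1$ and
$$\Gamma(a)\triangleq\int\phi(a)+\phi^\infty\Big(1-\int a\Big)\le\epsilon.$$
For $T\ge0$, put $V(T)=\inf_{a\in\mathcal A}\int aT^2$. By Jensen's inequality, averaging a weight over the level sets of $T$ preserves feasibility. Hence $V$ depends only on the law of $T$. It is also monotone, homogeneous of degree two, and concave in $T^2$.

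Let $R_\theta$ be the quantile function of $|r_\theta|$ under $P$, and $R_\star$ that of $|\xi|$. The same averaging gives
$$v(\theta;P)=V(R_\theta).$$
Here the missing mass $1-\int a$ is placed at a point with zero residual. This is feasible even if that point is an atom of $P$, because $\phi(t+u)\le\phi(t)+u\phi^\infty$.

Let $\mathcal T$ be the set of nonnegative nondecreasing functions in $L^2(0,1)$. For $\alpha\in(b,1)$, let $q_\alpha$ be the least $q\in[0,1]$ such that
$$\alpha\phi(q/\alpha)+(1-\alpha)\phi\big((1-q)/(1-\alpha)\big)\le\epsilon.$$
Then $0<q_\alpha\le\alpha$, by lower semicontinuity and $k(\alpha)>\epsilon$. By data processing, every feasible $Q$ gives mass at least $q_\alpha$ to each set of $P$-measure $\alpha$. In particular,
$$V(T)\ge q_\alpha T(1-\alpha)^2\qquad(T\in\mathcal T).\tag{5}$$

For the rest of this appendix, assume $0<b<1$. Given $a\in\mathcal A$ and $\tau\in(0,1)$, a *splice* of $a$ consists of three blocks, in any order:

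- a copy of $a$ compressed to length $1-\tau$;
- a block of length $(1-b)\tau$ with value $1/(1-b)$;
- a block of length $b\tau$ with value $0$.

Every splice belongs to $\mathcal A$, since its cost is $(1-\tau)\Gamma(a)+\tau k(b)\le\epsilon$.

**Lemma A.1.** *For $T\in\mathcal T$, the infimum $V(T)$ is attained by a nonincreasing weight. If $T_n\in\mathcal T$ and $T_n\to T$ a.e., then $V(T_n)\to V(T)$. Any nonincreasing optimal weights for the $T_n$ have a subsequence converging a.e. to an optimal weight for $T$.*

*Proof.* Let $a\in\mathcal A$, and let $a^\tau$ be its splice in the listed order. Then
$$\int a^\tau T^2\le\int aT^2+\tau T(1-b\tau)^2.$$
The last term tends to zero with $\tau$, since $T\in L^2$. The $T_n$ are uniformly bounded on $(0,1-b\tau]$, so $\int a^\tau T_n^2\to\int a^\tau T^2$. Thus $\limsup V(T_n)\le V(T)$.

Conversely, take weights $a_n$ that are optimal for $T_n$ up to $1/n$. By rearrangement they may be taken nonincreasing, so $a_n(s)\le1/s$. By Helly's theorem, every subsequence has a further subsequence converging a.e. to some $a$.

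For real $p<\phi^\infty$, the function $\phi(t)-pt$ is lower semicontinuous and bounded below. Fatou's lemma gives $\int a\le1$ and
$$\int\phi(a)+p\Big(1-\int a\Big)\le\epsilon.$$
Letting $p\uparrow\phi^\infty$ shows $a\in\mathcal A$. Fatou's lemma also gives $\int aT^2\le\liminf V(T_n)$ along that subsequence. This proves the convergence claims, and the choice $T_n=T$ proves attainment. $\square$

**Lemma A.2.** *The optimal weight $a_\star=w\circ R_\star$ for $R_\star$ is unique a.e.*

*Proof.* Minimize $\int aR_\star^2$ over $a\ge0$ and $\sigma\ge0$, subject to
$$\int a+\sigma=m,\qquad\int\phi(a)+\phi^\infty\sigma\le\epsilon'.$$
The value is convex in $(\epsilon',m)$. It is finite near $(\epsilon,1)$, because $a\equiv m$ is feasible there. It therefore has a subgradient $(-\eta,\mu)$ at $(\epsilon,1)$, with $\eta\ge0$.

Every optimal pair minimizes the corresponding Lagrangian among pairs of finite cost. Replacing $a$ by constants on measurable sets shows that, for a.e. $s$,
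$$a(s)\in\arg\min_{t\in\operatorname{dom}\phi}\big\{tR_\star(s)^2+\eta\phi(t)-\mu t\big\}.$$
A convex function of one variable has at most countably many slopes on its affine pieces. Since $R_\star$ is strictly increasing, the minimizer is unique for a.e. $s$. $\square$

Under $c_Y$, moving a response moves its residual by the same amount. The quantile formula for quadratic transport on the line therefore gives
$$U(\theta;P)=\widetilde V(R_\theta),\qquad\widetilde V(R)\triangleq\sup\{V(T):T\ge0,\ \|T-R\|^2\le\rho\}.$$

**Lemma A.3.** *Let $\rho>0$, and let $R,R',R_n\in\mathcal T$.*

*(a) There is a maximizer in $\mathcal T$. Every maximizer satisfies $T\ge R$ and $\|T-R\|^2=\rho$. Any two maximizers agree a.e. on $\{R>0\}$.*

*(b) If $R_n\to R$ in $L^2$, then $\widetilde V(R_n)\to\widetilde V(R)$. If also $R>0$, the nondecreasing maximizers converge a.e. to that of $R$.*

*(c) If $R'>R$ a.e., then $\widetilde V(R')>\widetilde V(R)$.*

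*Proof.* (a) Increasing rearrangement preserves $V(T)$ and does not increase $\|T-R\|$. Helly's theorem, Fatou's lemma and Lemma A.1 then give a maximizer in $\mathcal T$.

The value is positive, by (5) applied to $R+\sqrt\rho$. A feasible $T$ with positive value and slack budget can be scaled up, so every maximizer uses the whole budget. If a maximizer had $T<R$ on a set of positive measure, then $\max(T,R)$ would be a maximizer with slack. Hence $T\ge R$.

For two maximizers $T_1,T_2$, put $T=((T_1^2+T_2^2)/2)^{1/2}$. Concavity gives $V(T)\ge\widetilde V(R)$, and
$$\|T-R\|^2=\rho-2\int R\Big(T-\frac{T_1+T_2}2\Big).$$
The budget is slack unless $T_1=T_2$ a.e. on $\{R>0\}$.

(b) If $T$ is optimal for $R$, then $(1-\tau)T+\tau R$ is eventually feasible for $R_n$. Its value is at least $(1-\tau)^2V(T)$, so $\liminf\widetilde V(R_n)\ge\widetilde V(R)$. Conversely, every Helly limit of nondecreasing maximizers for $R_n$ is feasible for $R$. Lemma A.1 gives convergence of the values and optimality of the limit. Uniqueness gives the last claim.

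(c) If $T$ is optimal for $R$, then $\max(T,R')$ has value at least $V(T)$ and is feasible for $R'$ with slack. By (a), it is not optimal for $R'$. $\square$

## B. Proof of Proposition 3.1

Let $P=(1-\alpha)P_\star+\alpha H$, and let $J$ be either $U$ or $N$ with cost $c_Y$. If $Q$ is feasible and $Q\le P/(1-\alpha)$, then
$$\sqrt{v(\theta;P)}\le\sqrt{J(\theta;P)}\le(\mathbb E_Qr_\theta^2)^{1/2}+\sqrt{\rho/(1-\alpha)}.\tag{6}$$
For $N$, this follows from (3). For $U$, push $Q$ through the adversary's transport kernel. The image is feasible by data processing, and its transport cost from $Q$ is at most $\rho/(1-\alpha)$.

**Step 1: No $\alpha>b$ Is Tolerated.** Let $H$ be the point mass at $(x_0,L)$, with $x_0\ne0$, and write $q=q_\alpha$. For $\|\theta\|\le K$,
$$\sqrt{v(\theta;P)}\ge\sqrt q\,(L-K\|x_0\|).$$
The law $Q=(1-q)P_\star+qH$ is feasible and satisfies $Q\le P/(1-\alpha)$. With $\beta=sx_0/\|x_0\|^2$,
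$$\lim_{L\to\infty}L^{-2}\,\mathbb E_Qr_{L\beta}^2=q(1-s)^2+(1-q)\beta^\top\Sigma\beta.$$
This is less than $q$ for small $s>0$. By (6), for every $K$ and all large $L$, the value $J(L\beta;P)$ is below the infimum of $J$ on the $K$-ball.

For $c_X$, take $s=1$ and choose $x_0$ so large that $(\beta^\top\Sigma\beta)^{1/2}+\sqrt\rho\|\beta\|<\sqrt q$. Then (3) gives the same conclusion.

**Step 2: Every $\alpha<b\le1/2$ Is Tolerated.** Data processing gives $D_\phi(P_\star\|P)\le k(\alpha)\le\epsilon$. Thus (6) bounds $J(\theta_\star;P)$ uniformly in $H$. For every $t$,
$$P_\star(|r_\theta|\le t)\to0\quad\text{as }\|\theta\|\to\infty.\tag{7}$$
Indeed, along any such sequence for which $\theta/\|\theta\|$ converges, Assumption 2.1 gives $|r_\theta|\to\infty$ a.s.

Choose $\alpha'\in(b,1-\alpha)$. For large $\|\theta\|$, we have $P(|r_\theta|\le t)<1-\alpha'$ for every $H$. By (5), $J(\theta;P)\ge q_{\alpha'}t^2$. Taking $t$ large completes the proof. $\square$

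## C. Proofs of Theorems 3.2 and 4.1

**Step 1: Consistency.** Let $J$ be $v$ or $U$, and suppose that $J(\theta_n;P_n)\le J(\theta_\star;P_n)+o(1)$ a.s. We show that $\theta_n\to\theta_\star$ a.s.

Almost surely, $P_n\to P_\star$ in quadratic Wasserstein distance. Along any sequence $\theta_n'\to\theta$, the empirical residual quantile functions therefore converge in $L^2$, and a.e. by monotonicity. Lemmas A.1 and A.3 give $J(\theta_n';P_n)\to J(\theta;P_\star)$.

The slabs $\{|r_\theta|\le t\}$ form a VC class. By (5), (7) and the uniform law of large numbers, $J(\cdot\,;P_n)$ eventually exceeds $J(\theta_\star;P_\star)+1$ outside a fixed ball. Hence minimizers eventually exist and $(\theta_n)$ is bounded.

For $\theta\ne\theta_\star$, we have $P_\star(|r_\theta|\le t)<P_\star(|\xi|\le t)$ for all $t>0$. Thus $R_\theta>R_\star$ under $P_\star$. An optimal weight $a$ for $R_\theta$ is nonzero by (5), so
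$$V(R_\theta)>\int aR_\star^2\ge V(R_\star).$$
Lemma A.3(c) gives the same strict inequality for $\widetilde V$. Every limit point of $(\theta_n)$ is therefore $\theta_\star$.

**Step 2: Linearization with a Random Score.** Let $\Psi_C$ be the set of odd functions $\psi$ for which $\psi(r)/(1+|r|)$ has total variation at most $C$. Suppose that $\psi_n\in\Psi_C$ with probability tending to one. Suppose also that, almost surely, $\theta_n\to\theta_\star$ and $\psi_n\to\psi$ a.e., for a fixed $\psi\in\Psi_C$. With $A=\mathbb E\xi\psi(\xi)$, we claim that
$$P_n[\psi_n(r_{\theta_n})x]=P_n[\psi(\xi)x]-(A\Sigma+o_P(1))(\theta_n-\theta_\star)+o_P(n^{-1/2}).\tag{8}$$

For $\tilde\psi\in\Psi_C$ and $\|\theta-\theta_\star\|\le1$, write
$$\tilde\psi(r_\theta)x_j=\frac{\tilde\psi(r_\theta)}{1+|r_\theta|}\cdot(1+|r_\theta|)x_j.$$
The first factor lies in a fixed multiple of the closed symmetric convex hull of half-space indicators. The second is Lipschitz in a bounded finite-dimensional parameter. Both classes have finite uniform entropy integrals, and so does their product. The envelope $C(1+|\xi|+\|x\|)\|x\|$ is square integrable. The product class is therefore Donsker (van der Vaart and Wellner, 1996, Sections 2.5, 2.6 and 2.10).

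The law of $r_{\theta_n}$ under $P_\star$ converges to $\mathcal N(0,1)$ in total variation, and $\psi$ is continuous a.e. Hence $\psi_n(r_{\theta_n})x\to\psi(\xi)x$ in $P_\star$-measure, and in $L^2(P_\star)$ by domination. Asymptotic equicontinuity gives
$$(P_n-P_\star)\big[\psi_n(r_{\theta_n})x-\psi(\xi)x\big]=o_P(n^{-1/2}).$$
Finally, differentiating $\int_{\mathbb R}\tilde\psi(r)\gamma(r+t)\,dr$ twice gives, uniformly on $\Psi_C$,
$$\mathbb E\tilde\psi(\xi-t)=-t\,\mathbb E\xi\tilde\psi(\xi)+O(t^2+|t|^3).$$
Substitute $t=x^\top(\theta_n-\theta_\star)$ and use $\mathbb E\|x\|^4<\infty$ to obtain (8).

**Step 3: The Nested Score.** Let $\theta_n\to\theta_\star$ a.s., and let $u_1\le\dots\le u_n$ be the absolute residuals at $\theta_n$. Choose optimal weights $a_1\ge\dots\ge a_n$ that are equal at ties. Set $u_0=a_{n+1}=0$. By Lemmas A.1 and A.2, the step function $s\mapsto a_{\lceil ns\rceil}$ converges a.e. to $a_\star$.

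The weights may be unbounded, so we truncate the first $m=\lceil\log n\rceil$. Put $w_n(r)=a_{\max(i,m)}$ on $(u_{i-1},u_i]$, and $w_n=0$ beyond $u_n$. Let $\psi_n(r)=r\,w_n(|r|)$. Then $\psi_n\to\psi_N$ a.e., by monotonicity.

The relative deviation inequality for VC classes (Vapnik, 1998, Chapter 4) implies that, with probability tending to one,
$$P_\star(B)\le2P_n(B)+C_1\frac{\log n}n$$
for all open slabs $B$. For $\theta$ near $\theta_\star$, we also have $P_\star(|r_\theta|<t)\ge c_1\min(t,1)$ with $c_1>0$. Hence $\min(u_i,1)\le C_2i/n$ for all $i\ge m$. It follows that
$$\int_0^1w_n(r)\,dr=\sum_{i\ge m}(a_i-a_{i+1})\min(u_i,1)\le\frac{C_2}n\sum_ia_i\le C_2.$$
Since $w_n$ is nonincreasing, $w_n(1)\le C_2$, and $rw_n(r)$ has variation at most $2C_2$ on $[0,1]$. On $[1,\infty)$, the function $w_n(r)\cdot r/(1+r)$ is a product of bounded monotone functions. So $\psi_n\in\Psi_C$ for a fixed $C$. The same argument applies to $\psi_N$, since $\mathbb Ew(|\xi|)\le1$.

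Attach each weight to its observation. The truncation changes $P_n[a\,r_{\theta_n}x]$ by at most
$$u_m\max_i\|x_i\|=O_P\big(n^{-3/4}\log n\big).$$
Thus (8) holds with left side $P_n[a\,r_{\theta_n}x]$, score $\psi_N$, and $A=V(R_\star)>0$.

The function $\theta\mapsto P_n[a\,r_\theta^2]$ majorizes $v(\cdot\,;P_n)$ and agrees with it at $\theta_n$. For $c_Y$, take $\theta_n=\hat\theta_n$, which is consistent by Step 1. It also minimizes the majorant, so $P_n[a\,r_{\hat\theta_n}x]=0$. Now (8) and the central limit theorem prove Theorem 3.2(i).

For $c_X$, the same majorization gives, whenever $\hat\theta_n\ne0$ and $v(\hat\theta_n;P_n)>0$,
$$P_n[a\,r_{\hat\theta_n}x]=\sqrt{\rho_n\,v(\hat\theta_n;P_n)}\ \frac{\hat\theta_n}{\|\hat\theta_n\|}.\tag{9}$$
If $\sqrt{n\rho_n}\to s<\infty$, Step 1 gives consistency. Then (8) and (9) give the stated covariance and the mean $-s\Sigma^{-1}\theta_\star/(\sqrt A\|\theta_\star\|)$.

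If $n\rho_n\to\infty$, fix $K$ and let $E_n=\{\sqrt n\|\hat\theta_n-\theta_\star\|\le K\}$. Apply (8) with $\theta_n=\hat\theta_n$ on $E_n$ and $\theta_n=\theta_\star$ otherwise. On $E_n$, the left side of (9) is $O_P(n^{-1/2})$, while the right side has norm $(\sqrt A+o(1))\sqrt{\rho_n}$. Hence the probability of $E_n$ tends to zero. This proves Theorem 3.2(ii).

**Step 4: The Reversed Score.** Let $\hat\theta_n$ minimize $U(\cdot\,;P_n)$, and let $r_i$ be its residuals.

Take a nondecreasing maximizer $T$ from Lemma A.3, and average $T^2$ over the level sets of the empirical quantile function. This does not increase the transport cost. It does not decrease $V$, because the weights for the averaged function may be taken constant on those sets. We obtain optimal values $t_i\ge|r_i|$ that are a nondecreasing function of $|r_i|$.

In the variables $(t_i^2)$, the feasible set is compact and convex. So is the set of feasible weight vectors, and the payoff $P_n[a\,t^2]$ is bilinear. The minimax theorem provides $a$ such that $(t,a)$ is a saddle point. Define
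$$M(\theta)=\max_{\Delta\in\mathbb R^n:\ P_n\Delta^2\le\rho}P_n\big[a(r_\theta+\Delta)^2\big].$$
This convex function majorizes $U(\cdot\,;P_n)$ and agrees with it at $\hat\theta_n$. Hence $\hat\theta_n$ minimizes $M$.

The tightness and uniqueness arguments of Lemma A.3(a) also apply to the functional $t\mapsto P_n[a\,t^2]$. Every maximizer $\Delta$ for $M(\hat\theta_n)$ therefore satisfies
$$\Delta_i=\operatorname{sign}(r_i)(t_i-|r_i|)\ \text{ if }r_i\ne0,\qquad\sum_{r_i=0}\Delta_i^2=\sum_{r_i=0}t_i^2.\tag{10}$$
Since the maximum is positive, the multiplier rule gives $\lambda(\Delta)>0$ with
$$a_i(r_i+\Delta_i)=\lambda(\Delta)\Delta_i.\tag{11}$$
By Danskin's theorem, zero is a convex combination of the vectors $\lambda(\Delta)P_n[\Delta x]$. After renormalizing the coefficients, some convex combination $\bar\Delta$ of maximizers satisfies $P_n[\bar\Delta x]=0$.

Almost surely, at most $d$ residuals vanish at any $\theta$, because the noise has a density. The corresponding $t_i$ are the smallest ones, and they stay bounded by Lemma A.3(b). By (10),
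$$\frac1n\sum_{r_i\ne0}\operatorname{sign}(r_i)(t_i-|r_i|)x_i=O\Big(\frac{\max_i\|x_i\|}n\Big)=o_P(n^{-1/2}).\tag{12}$$

It remains to interpolate by a score in $\Psi_C$. For $r_i\ne0$, (11) gives $|r_i|/t_i=1-a_i/\lambda$. If $t_i<t_j$, then $a_i\ge a_j$, since otherwise exchanging these weights lowers the payoff. It follows that $t_i/|r_i|$ is nonincreasing in $|r_i|$; when $t_i=t_j$ this is immediate. Consequently,
$$T_n(u)=\min_{r_i\ne0}\ t_i\max(1,u/|r_i|)$$
satisfies $T_n(|r_i|)=t_i$ for $r_i\neq0$. Moreover, $T_n$ is nondecreasing and $T_n(u)/u$ is nonincreasing.

By Step 1 and Lemma A.3(b), $T_n\to T_\star$ at continuity points. In particular, $T_n(1)$ is eventually bounded by a constant. Using the first monotonicity on $(0,1]$ and the second on $[1,\infty)$, we see that
$$\psi_n(r)=\operatorname{sign}(r)\big(T_n(|r|)-|r|\big)$$
eventually lies in a fixed $\Psi_C$, as does its a.e. limit $\psi_U$.

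Finally, $\mathbb E\xi\psi_U(\xi)>0$, since $\psi_U\ge0$ on $(0,\infty)$ and $\mathbb E\psi_U(\xi)^2=\rho$. Equations (8) and (12) prove Theorem 4.1. $\square$

## D. Proofs for the Exact Frontier

### D.1. Proof of Lemma 3.3

Let $L=R_\star^2$. Splice $a_\star$ with the block of value $1/(1-b)$ first, the compressed copy second, and the zero block last. Optimality of $a_\star$ gives
$$\int a_\star L\le\tau L((1-b)\tau)+(1-\tau)\int a_\star(s)L\big(s+\tau(1-b-s)\big)\,ds.$$
Equivalently,
$$\int a_\star L-L((1-b)\tau)\le(1-\tau)\int a_\star(s)\frac{L(s+\tau(1-b-s))-L(s)}\tau\,ds.$$
The difference quotient is nonpositive for $s\ge1-b$. It is uniformly bounded for $s<1-b$, because $L$ is Lipschitz on $[0,1-b]$. Since $L(0)=0$, the reverse Fatou lemma yields
$$\int a_\star L\le\int a_\star(s)(1-b-s)L'(s)\,ds.$$
Substitute $s=1-S(r)$, so that $ds=2\gamma(r)\,dr$ and $L'(s)\,ds=2r\,dr$. The result is
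$$\int_0^\infty r\psi_N\gamma\,dr\le\int_0^\infty\psi_N(S-b)\,dr,$$
which is the claim. $\square$

### D.2. Proof of Theorem 3.4

Write $h=h_\alpha$, $\psi_\kappa=(r+\kappa h)_+$ and $\|f\|_\gamma^2=\langle f,f\rangle$.

**Step 1: The Extremal Score.** We first show that $h(r)/r$ is strictly decreasing. Its derivative has the sign opposite to
$$2r\gamma(r)+(S(r)-\alpha)(1-r^2).$$
For $r\ge1$, this expression exceeds $2r\gamma-r^2S$, which is nonnegative by Mills' inequality. For $0<r<1$, it is positive because
$$\alpha-S(r)\le2\gamma(0)r-\tfrac12<0.3r<2r\gamma(r).$$
Thus $h(r)/r$ decreases from $+\infty$ to $-\infty$. In particular, $\psi_\kappa$ has compact support and $\psi_\kappa(r)/r$ is nonincreasing.

The convex function $\kappa\mapsto\|\psi_\kappa\|_\gamma^2$ has derivative $2F(\kappa)$, where $F(\kappa)=\langle\psi_\kappa,h\rangle$. The function $F$ is continuous and strictly increasing. By monotone convergence, $F(0+)=\langle r,h\rangle=-\infty$ and $F(\infty)=+\infty$. Its root $\kappa_\star$ is therefore the minimizer in (4). At this root, $\langle\psi_{\kappa_\star},r\rangle=\|\psi_{\kappa_\star}\|_\gamma^2$, and hence $e(\psi_{\kappa_\star})=e^\star(\alpha)$.

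**Step 2: The Upper Bound.** If $b\ge\alpha$, then $h\ge h_b$. Lemma 3.3 and $\psi_N\ge0$ on $[0,\infty)$ give
$$\langle\psi_N,r\rangle\le\langle\psi_N,r+\kappa_\star h\rangle\le\langle\psi_N,\psi_{\kappa_\star}\rangle\le\|\psi_N\|_\gamma\sqrt{e^\star(\alpha)}.$$
Equality would make $\psi_N$ proportional to $\psi_{\kappa_\star}$. Since $\psi_{\kappa_\star}(0)>0$, this contradicts $\mathbb Ew(|\xi|)\le1$.

**Step 3: Divergences Approaching the Bound.** The functions $F_M(\kappa)=\langle\min(\psi_\kappa,Mr),h\rangle$ are continuous and converge pointwise to $F$ as $M\to\infty$. For large $M$, they therefore have roots $\kappa_M\to\kappa_\star$. Put
$$w_M(r)=\min\big(\psi_{\kappa_M}(r)/(Mr),\,1\big).$$
This weight is nonincreasing, compactly supported and at most one. Also $\langle rw_M,h\rangle=0$, and $e(rw_M)\to e^\star(\alpha)$ by dominated convergence.

Define
$$\phi(t)=\int_0^\infty2u\,(w_M(u)-t)_+\,du,\qquad\epsilon=\alpha\phi(0).$$
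The function $\phi$ is convex, continuous and zero on $[1,\infty)$. Hence $\phi^\infty=0$, $k(\alpha')=\alpha'\phi(0)$ and $b=\alpha$.

Let $g(r)=\int_0^r2uw_M(u)\,du$. For all $t\ge0$, we have $\phi(t)+tr^2\ge g(r)$, with equality at $t=w_M(r)$. By Fubini's theorem,
$$\mathbb E\phi(w_M(|\xi|))-\epsilon=\int_0^\infty2rw_M(S-\alpha)\,dr-\mathbb E\big[w_M(|\xi|)\xi^2\big]=\langle rw_M,h\rangle=0.$$
So $w_M\circ R_\star$ is feasible. It is optimal, because every $a\in\mathcal A$ satisfies
$$\int aR_\star^2\ge\mathbb Eg(|\xi|)-\epsilon=\mathbb E\big[w_M(|\xi|)\xi^2\big].$$
By Lemma A.2, the nested score of $(\phi,\epsilon)$ is $rw_M(|r|)$. $\square$

### D.3. Proof of Corollary 3.5

**Case 1: $\alpha=1/2$.** Let $u=(S-\frac12)/\gamma$. Then $\psi_{1/2}=\frac12(r+u)_+$, $u(0)=\sqrt{\pi/2}$ and $u'=-2+ru$.

Let $m<0.675$ be the median of $|\xi|$. For $r\ge m$, we have $ru\le0$. For $r\le m$, convexity of $S$ gives $r(S-\frac12)\le m/8$, while $\gamma(r)>0.317$. Hence $ru<0.267$ everywhere, and $r+u\le u(0)-0.733r$. Therefore
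$$e^\star(1/2)\le\frac{2\gamma(0)}4\cdot\frac{u(0)^3}{3\cdot0.733}=\frac\pi{24\cdot0.733}<0.18.$$

**Case 2: $\alpha\to0$.** Let $\Lambda=\log(1/\alpha)$ and $\kappa=t\alpha\Lambda$, with $t>0$ fixed. The support of $\psi_\kappa$ is $[0,c]$, where
$$(1-\kappa)c\gamma(c)=\kappa(\alpha-S(c)).$$
This forces $S(c)<\alpha$, so $c\to\infty$. Mills' inequality then gives $S(c)=O(\kappa\alpha)$. Hence $c\gamma(c)\sim\kappa\alpha$ and $c^2\sim4\Lambda$.

Since $(r^2S)'=2rS-2r^2\gamma$, we have $\langle r,h\mathbf 1_{[0,c]}\rangle=c^2(S(c)-\alpha)$. Expanding the square gives
$$1-\|\psi_\kappa\|_\gamma^2=\mathbb E\big[\xi^2\mathbf 1\{|\xi|>c\}\big]+2\kappa c^2(\alpha-S(c))-\kappa^2\|h\mathbf 1_{[0,c]}\|_\gamma^2.$$
The first term is $O(\kappa\alpha)=o(\alpha^2\Lambda^2)$. The second is $(8t+o(1))\alpha^2\Lambda^2$. For the third, write $h=h_0-\alpha/\gamma$ and note that
$$\kappa^2\big\|(\alpha/\gamma)\mathbf 1_{[0,c]}\big\|_\gamma^2=2\kappa^2\alpha^2\int_0^c\frac{dr}{\gamma(r)}=O\Big(\frac{\kappa^2\alpha^2}{c\gamma(c)}\Big)=O(\kappa\alpha).$$
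Consequently,
$$\frac{1-\|\psi_\kappa\|_\gamma^2}{\alpha^2\Lambda^2}\to8t-\|h_0\|_\gamma^2\,t^2.$$
These functions of $t$ are concave, and the limit has a unique interior maximizer. Their maxima therefore converge to $16/\|h_0\|_\gamma^2$.

Polar coordinates give $S(r)^2=\frac4\pi\int_0^{\pi/4}e^{-r^2/(2\sin^2\vartheta)}d\vartheta$. Thus
$$\int_0^\infty\frac{S^2}\gamma\,dr=4\int_0^{\pi/4}\tan\vartheta\,d\vartheta=2\log2.$$
Together with $\int_0^\infty rS\,dr=\frac12$, this yields $\|h_0\|_\gamma^2=4\log2-1$.

**Case 3: KL.** Here $b=\alpha$ means $\epsilon=-\log(1-\alpha)$. By the Gibbs variational principle, the cleaned residual law is $\mathcal N(0,\nu)$, where $\nu<1$ solves $\nu-1-\log\nu=2\epsilon$. So $w(r)\propto e^{-(1/\nu-1)r^2/2}$, and Gaussian integration gives
$$e(\psi_N)=\big(1-(1-\nu)^2\big)^{3/2}.$$
Since $(1-\nu)^2\sim4\alpha$, the claim follows. $\square$

## E. Proof of Theorem 4.2

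In case (ii), $\phi_\delta(0)=1$ and $\phi_\delta=0$ on $[1,\infty)$. Hence $k(\alpha')=\alpha'$ and $b=\alpha$. Proposition 3.1 now gives the breakdown point in both cases. Write $R=R_\star$, so that $\|R\|=1$.

**Case (i).** The function $T=\max(R,t)$ satisfies $\|T-R\|^2=\rho$. Since $\phi^\infty=\infty$, every feasible weight has integral one, and so $V(T)\ge t^2$.

Put $\lambda=t/\int(t-R)_+$ and $a=\lambda(1-R/t)_+$, so that $\int a=1$. As $\rho\to\infty$, we have $t\to\infty$, $\lambda\to1$ and $a\to1$ pointwise. Bounded convergence gives $\int\phi(a)\to0$. Thus $a\in\mathcal A$ for large $\rho$.

For each $s$, the function $u\mapsto a(s)u^2-\lambda(u-R(s))^2$ is concave. Its maximum is at $u=\lambda R(s)/(\lambda-a(s))=T(s)$. Every feasible $T'$ therefore satisfies
$$V(T')\le\int aT'^2\le\int aT^2+\lambda\big(\|T'-R\|^2-\rho\big)\le t^2.$$
So $T$ is the maximizer, which gives the stated score. Finally, $\psi_U/t$ converges boundedly to the sign function, whose efficiency is $(\mathbb E|\xi|)^2=2/\pi$.

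**Case (ii).** Let $V_\delta$ be the functional $V$ for $(\phi_\delta,\alpha)$. The constant weight $\delta$ is feasible, so
$$V_\delta(T)\le\delta\|T\|^2.\tag{13}$$
Using $(1-a)_+\ge1-a$, every feasible weight satisfies
$$(1-\alpha)\int(1-a/\delta)_+\le\alpha\int a.\tag{14}$$

Fix $m\in(0,\sqrt\rho)$ and let $T_0=(1+\sqrt\rho-m)R+m$. Then $\|T_0-R\|\le\sqrt\rho$. Let $a_\delta$ be an optimal weight for $T_0$. Since $T_0\ge m$, (13) gives $\int a_\delta\le\delta\|T_0\|^2/m^2$.

By (14), the functions $(1-a_\delta/\delta)_+\in[0,1]$ tend to zero in $L^1$ as $\delta\to0$. Therefore
$$V_\delta(T_0)/\delta\ge\|T_0\|^2-\int(1-a_\delta/\delta)_+T_0^2\longrightarrow\|T_0\|^2\ge(1+\sqrt\rho-m)^2.$$

Let $T_\delta$ be the adversary's maximizer. By (13), $\delta\|T_\delta\|^2\ge V_\delta(T_\delta)\ge V_\delta(T_0)$. Letting $\delta\to0$ and then $m\to0$ gives
$$\liminf_{\delta\to0}\|T_\delta\|^2\ge(1+\sqrt\rho)^2.$$
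By Lemma A.3(a), $\mathbb E\psi_U(\xi)^2=\rho$, and so $\|T_\delta\|^2=1+2\,\mathbb E\xi\psi_U(\xi)+\rho$. Hence $\liminf\mathbb E\xi\psi_U(\xi)\ge\sqrt\rho$. Since $e(\psi_U)\le1$ by the Cauchy–Schwarz inequality, we conclude that $e(\psi_U)\to1$. $\square$
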